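\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Pl}{\mathrm{Pl}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Acc}{\mathcal{A}}
\newcommand{\Rej}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\restate}[2]{\medskip\noindent\textbf{#1.} \emph{#2}\smallskip}

\title{Reasoning by Cases and Independent Repetition\\ Make Defaults Almost Probabilistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plausibility measures give a very general semantics for defaults. We show that little of this generality survives when defaults must apply independently to many individuals. Call a plausibility space \emph{repeatable} if, for every $n$, its defaults can be applied to $n$ independent individuals in a joint space that supports reasoning by cases. This means that a default holds if it holds in all non-null cases of a finite partition, and fails if it fails in all of them. We prove that every repeatable space is almost probabilistic. That is, on each finite subalgebra and for each $\eps>0$, its defaults are those whose conditional odds exceed a single threshold under a single probability measure, except possibly where the odds are within a factor $1\pm\eps$ of the threshold. The theorem assumes no total order, no continuity, and no symmetry of the joint spaces. An exact threshold need not exist, but we obtain exact characterizations in two settings. The repeatable spaces that satisfy a continuity condition are precisely those given by a threshold and a fine probability measure. The finite spaces that are repeatable in joint spaces satisfying the KLM properties are precisely those given by a $\kappa$-ranking and a margin.
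\end{abstract}

\section{Introduction}

A default such as ``birds typically fly'' is meant to be used more than once. We apply it to one bird after another, and when the birds have nothing to do with each other, we expect what we learn about some of them to leave our conclusions about the rest unchanged. One reading of defaults clearly allows this: a default holds when its consequent is sufficiently probable given its antecedent. Much of the literature on default reasoning has looked for readings that do without probability. The subject of this paper is how much room there is for them.

We study the question using the \emph{plausibility measures} of Friedman and Halpern \cite{FH}, which order events subject only to monotonicity. Friedman and Halpern used them to explain why so many semantics for defaults are characterized by the KLM properties \cite{KLM}: if these properties are sound for a class of structures, and the class meets a mild richness condition, then they are complete for it. They also observed that independence constraints give classes that are not rich, and proposed the study of independence as future work. Their semantics covers a great variety of default relations, some satisfying the KLM properties and some not. We ask which of these relations can be used independently for arbitrarily many individuals.

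We make one assumption about the joint reasoning, namely that it supports \emph{reasoning by cases}. Suppose that a situation is split into finitely many exclusive cases, and that we disregard those considered impossible. If we would draw a conclusion in every case, then we draw it outright. If we would draw it in none, then we do not. The first half is a special case of the KLM rule OR, and the second is a form of \emph{negation rationality}. We call a plausibility space \emph{repeatable} if, for each $n$, there is a joint space for $n$ individuals that supports reasoning by cases and gives each individual the original defaults, whatever is known about the others.

This definition does not mention numbers. Nevertheless, our main theorem shows that the defaults of a repeatable space are governed by a probability measure and a threshold. This holds on each finite subalgebra, apart from defaults whose odds lie within a factor $1\pm\eps$ of the threshold, where $\eps$ is as small as we like. For a countable language, the result can be put in the style of $\eps$-semantics: a single sequence of probability measures and thresholds determines every default that is not, in the limit, tied with the threshold. Thus, given reasoning by cases, independence has a consequence much stronger than the failure of richness. Up to ties, it forces the probabilistic reading of defaults.

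The qualification about ties cannot be removed in general, as we show by example. It disappears in two important settings. Under a continuity condition like Savage's, repeatability is equivalent to an exact threshold representation. For finite spaces, repeatability within the KLM properties is equivalent to representation by a $\kappa$-ranking with a margin.

The closest earlier result is due to Kaplan and Fine \cite{KF}, who derived a probability measure from independent trials of a comparative probability order. Such an order is already total and qualitatively additive. Here we assume neither property, and we do not assume that the individuals can be interchanged in the joint space. The proof therefore takes a different route. If a default relation is not almost probabilistic, we construct a default about many individuals whose antecedent can be split into cases in two ways. The default holds in every case of the first split and fails in every case of the second.

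In Section~\ref{sec:review} we review plausibility measures. In Section~\ref{sec:rep} we define reasoning by cases and repeatability. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:exact} the two exact characterizations. In Section~\ref{sec:limits} we give examples that mark the limits of these results. We discuss related work in Section~\ref{sec:related} and conclude in Section~\ref{sec:concl}. The longer proofs are in the appendix.

\section{Plausibility Measures and Defaults: A Review}\label{sec:review}

Following \cite{FH}, a \emph{plausibility space} is a tuple $S=(W,\F,\Pl)$. Here $\F$ is an algebra of subsets of $W$, called \emph{events}, and $\Pl$ maps $\F$ to a partially ordered set with least element $\bot=\Pl(\emptyset)$ and greatest element $\Pl(W)$. It must satisfy:
\begin{itemize}
\item[\bf A1.] $\Pl(A)\le\Pl(B)$ whenever $A\subseteq B$.
\end{itemize}
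An event $U$ is \emph{null} if $\Pl(U)=\bot$. The space is \emph{normal} if $W$ is not null, and \emph{finite} if $\F$ is finite.

Whether a default holds depends only on the events that its two formulas denote, so we work with events throughout. The default $U\to V$ holds in $S$ if
\[
U\text{ is null}\quad\text{or}\quad \Pl(U\cap V)>\Pl(U\setminus V).
\]
Otherwise we write $U\not\to V$. Note that $U\to\emptyset$ holds exactly when $U$ is null. The defaults of $S$ therefore determine its null events and the strict order on disjoint events.

A space is \emph{qualitative} if it also satisfies:
\begin{itemize}
\item[\bf A2.] For pairwise disjoint $A,B,C$, the inequalities $\Pl(A\cup B)>\Pl(C)$ and $\Pl(A\cup C)>\Pl(B)$ together imply $\Pl(A)>\Pl(B\cup C)$.
\item[\bf A3.] The union of two null events is null.
\end{itemize}
Friedman and Halpern showed that the KLM properties hold in a space if and only if it is qualitative.

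Two kinds of space are central in what follows. Probability measures in this paper are only required to be finitely additive. We call $S$ a \emph{threshold space} if there are a probability measure $\Pr$ on $\F$ and a real number $t\ge1$ such that
\[
U\to V\quad\text{iff}\quad \Pr(U)=0\ \text{ or }\ \Pr(U\cap V)>t\Pr(U\setminus V).
\]
The last inequality says that the odds of $V$ given $U$ exceed $t$, that is, $\Pr(V\mid U)>t/(1+t)$.

A \emph{$\kappa$-ranking} assigns each world a value in $\mathbb{N}\cup\{\infty\}$, with minimum $0$. It is extended to events by taking minima, with $\kappa(\emptyset)=\infty$. We call $S$ a \emph{margin space} if there are a $\kappa$-ranking and an integer $h\ge0$ such that
\[
U\to V\quad\text{iff}\quad \kappa(U)=\infty\ \text{ or }\ \kappa(U\cap V)+h<\kappa(U\setminus V).
\]
For $h=0$ this is the usual semantics of $\kappa$-rankings. Positive margins correspond to Spohn's stricter standards of belief \cite{Spohn}.

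\section{Reasoning by Cases and Independence}\label{sec:rep}

We first make reasoning by cases precise.
\begin{itemize}
\item[\bf CASES.] Let a non-null event $U$ be partitioned into events $U_1,\dots,U_r$, and let $V$ be an event.
\begin{itemize}
\item[(a)] If $U_j\to V$ for every non-null $U_j$, then $U\to V$.
\item[(b)] If $U_j\not\to V$ for every non-null $U_j$, then $U\not\to V$.
\end{itemize}
\end{itemize}
If all the $U_j$ were null, both parts would apply. Hence CASES implies A3.

Part (a) is the OR rule for exclusive antecedents. Part (b) is negation rationality \cite{KLM,LM}, with null cases disregarded. In a qualitative space, OR holds and null cases can always be discarded, so CASES is just negation rationality. In that setting it is weaker than both disjunctive rationality and rational monotonicity. In general, CASES does not imply the AND rule.

We next consider $n$ individuals, each described by a world in $W$. Let $\F^n$ be the algebra on $W^n$ generated by products of events. For $U\in\F$, let $U^{(i)}=\{x\in W^n:x_i\in U\}$.

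\begin{definition}
An \emph{$n$-fold repetition} of $S$ is a normal plausibility space $(W^n,\F^n,\Pl_n)$ with the following property.
\begin{itemize}
\item[\bf IND.] For all $i\le n$, all $U,V\in\F$, and every non-null $E\in\F^n$ that does not depend on coordinate $i$, the default $E\cap U^{(i)}\to V^{(i)}$ holds if and only if $U\to V$ holds in $S$.
\end{itemize}
The space $S$ is \emph{repeatable} if for every $n\ge1$ it has an $n$-fold repetition satisfying CASES. It is \emph{qualitatively repeatable} if these repetitions can also be chosen to be qualitative.
\end{definition}

Taking $n=1$ shows that a repeatable space is itself normal and satisfies CASES.

IND extends to several individuals the independence constraint suggested in \cite[Section~5]{FH}, under which learning $p$ or $\neg p$ has no effect on belief in $q$. It constrains only defaults whose consequent concerns a single individual. We do not require $\Pl_n$ to be invariant under permutations of the individuals, or to be computed from $\Pl$ by any operation. The repetitions for different $n$ need not be related.

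\begin{proposition}\label{pro:examples}
Every threshold space is repeatable. Every margin space is qualitatively repeatable.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rep}.
\end{proof}

\section{Default Reasoning in Repeatable Spaces}\label{sec:main}

What other repeatable spaces are there? To answer this, we need a way of saying that a space differs from a threshold space only in borderline cases.

\begin{definition}\label{def:almost}
A space $S$ is \emph{almost probabilistic} if, for every finite subalgebra $\F'\subseteq\F$ and every $\eps>0$, there are a probability measure $\Pr$ on $\F'$ and a real number $t\ge1$ such that, for all $U,V\in\F'$:
\begin{itemize}
\item $\Pr(U)=0$ if and only if $U$ is null;
\item if $U\to V$, then $\Pr(U\cap V)\ge(1-\eps)\,t\Pr(U\setminus V)$;
\item if $U\not\to V$, then $\Pr(U\cap V)\le(1+\eps)\,t\Pr(U\setminus V)$.
\end{itemize}
\end{definition}

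The error is relative and is measured in odds. The definition therefore keeps its force when $t$ is very large, as it is in $\eps$-semantics \cite{Adams}.

\begin{theorem}\label{thm:main}
Every repeatable plausibility space is almost probabilistic.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The proof has three steps. Suppose that no probability measure fits the defaults on some finite subalgebra. Since the threshold is unknown, the constraints that cannot be met are not linear. The first step converts their unsolvability into two coefficientwise inequalities between polynomials. We think of a monomial as recording how many individuals are in each state.

The second step uses the coefficients as probabilities to choose disjoint random sets $X$ and $Y$ of joint states of many individuals. It makes the default $X\cup Y\to X$ a fractional combination of single-individual defaults that hold, and also of single-individual defaults that fail.

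The third step turns each fractional combination into a partition. A partition of almost all of $X\cup Y$ would not do, since one leftover state might be more plausible than all the others together. We cover every state by a random process that handles one individual at a time. The two partitions then contradict CASES.

For countable algebras, the approximations can be combined into one parameterized probability distribution.

\begin{corollary}\label{cor:ppd}
Let $S$ be repeatable, with $\F$ countable. There are probability measures $\Pr_i$ on $\F$ and numbers $t_i\ge1$ with the following properties. For each event $U$ and all large $i$, $\Pr_i(U)=0$ if and only if $U$ is null. For each non-null $U$ and each $V$, the limit
\[
\rho(V\mid U)=\lim_{i\to\infty}\frac{\Pr_i(U\cap V)}{t_i\Pr_i(U\setminus V)}\in[0,\infty]
\]
exists. Moreover, $U\to V$ if $\rho(V\mid U)>1$, and $U\not\to V$ if $\rho(V\mid U)<1$.
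\end{corollary}
\begin{proof}
Write $\F$ as an increasing union of finite algebras $\F_i$, and apply Theorem~\ref{thm:main} to $\F_i$ with $\eps=1/i$. Extend the resulting measure to $\F$ by placing the mass of each atom on one of its worlds. There are countably many ratios, so all of them converge along some subsequence. The claims follow by taking limits in Definition~\ref{def:almost}.
\end{proof}

We call a default with $\rho(V\mid U)=1$ a \emph{tie}. The corollary says that ties are the only defaults that probability leaves unexplained.

The theorem also applies when the independent items are not copies of each other. An \emph{attribute} is a finite partition of $W$ into events, called its \emph{values}. A family of attributes is \emph{independent} if the following holds for each attribute in the family. Whenever $U$ and $V$ are unions of its values, and $E$ is a non-null event in the algebra generated by the other attributes, we have $E\cap U\to V$ if and only if $U\to V$. An attribute is almost probabilistic if the restriction of the space to the algebra it generates is.

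\begin{corollary}\label{cor:attributes}
For each $k$ there is a number $n(k)$ with the following property. In a normal space satisfying CASES, every independent family of attributes with at most $k$ values each contains at most $n(k)$ attributes that are not almost probabilistic.
\end{corollary}
\begin{proof}
Up to renaming, there are finitely many default relations on attributes with at most $k$ values. Consider one that is not almost probabilistic. By Theorem~\ref{thm:main}, for some $n$ it has no $n$-fold repetition satisfying CASES. If $n$ attributes in the family had this relation, the image of $\Pl$ on their $n$-tuples of values would be such a repetition. Take $n(k)$ to be the sum of these numbers $n$.
\end{proof}

\section{Two Exact Characterizations}\label{sec:exact}

One way to settle ties is to require that a default survive sufficiently small changes. The following condition is modeled on Savage's postulate P6 \cite{Savage}. A space is \emph{continuous} if, whenever $A$ and $B$ are disjoint and $\Pl(A)>\Pl(B)$, there is a finite partition of $W$ into events such that $\Pl(A\setminus C)>\Pl(B\cup C)$ for every cell $C$. A probability measure is \emph{fine} if, for each $\gamma>0$, there is a finite partition of $W$ into events of probability less than $\gamma$.

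\begin{theorem}\label{thm:cont}
A plausibility space is continuous and repeatable if and only if it is a threshold space for some fine probability measure.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

Alternatively, we can insist on the KLM properties.

\begin{theorem}\label{thm:qual}
A finite plausibility space is qualitatively repeatable if and only if it is a margin space.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

Margin spaces satisfy \emph{disjunctive rationality}: if $U_1\cup U_2\to V$, then $U_1\to V$ or $U_2\to V$, even when $U_1$ and $U_2$ overlap. This does not follow from the KLM properties and negation rationality \cite{LM}. Theorem~\ref{thm:qual} shows that it does follow once these are required of independent repetitions. Rational monotonicity still does not follow, since the margin may be positive.

\section{The Limits of the Results}\label{sec:limits}

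We first show that Theorem~\ref{thm:main} needs both repetition and part (b) of CASES in the joint spaces. Let $S_r$ be the preferential structure on worlds $w_1,\dots,w_r,v$ in which $w_i$ is preferred to $w_j$ for $i<j$, and $v$ is incomparable to all the others. Thus $U\to V$ holds if all the most preferred worlds of $U$ are in $V$. As in \cite{FH}, we view $S_r$ as a qualitative plausibility space.

\begin{proposition}
The space $S_4$ satisfies CASES, and for every $n$ it has a qualitative $n$-fold repetition, which therefore satisfies CASES(a). However, $S_4$ is not almost probabilistic.
\end{proposition}
\begin{proof}
Associate the interval $[i,i]$ with $w_i$ and $[1,4]$ with $v$. For disjoint nonempty $A$ and $B$, we have $A\cup B\to A$ exactly when the least right endpoint in $A$ is below the least left endpoint in $B$. CASES follows by taking minima.

For the repetition, use the product order on $W^n$. The most preferred elements of a product of two sets are the pairs of most preferred elements, which gives IND.

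Now suppose that $\Pr$ and $t$ satisfy Definition~\ref{def:almost} with $\eps=0.1$. Comparing $w_1$ with $v$, and $v$ with $w_4$, gives $\Pr(w_1)\le1.21\,t^2\Pr(w_4)$. On the other hand, $\Pr(w_3)\ge0.9\Pr(w_4)$, so
\[
\Pr(w_1)\ge0.9\,t\Pr(w_2)\ge0.81\,t^2\Pr(\{w_3,w_4\})\ge1.5\,t^2\Pr(w_4).
\]
Since $\Pr(w_4)>0$, this is a contradiction.
\end{proof}

Next we show that repeatability lies strictly between exact and approximate representability. Some ways of breaking ties are repeatable without coming from a threshold, and others are not repeatable.

\begin{proposition}\label{pro:ties}
\emph{(a)} Some finite repeatable space is not a threshold space. \emph{(b)} The space $S_3$ is almost probabilistic but not repeatable.
\end{proposition}
\begin{proof}
(a) Take eight worlds with ranks $0,0,1,2,2,2,2,2$, and let $\Pl(A)=(|A|,-\kappa(A))$, ordered lexicographically. Use the same definition on $W^n$, with ranks added across coordinates. CASES holds because a disjoint union adds cardinalities and takes the minimum of ranks. IND holds because information about the other coordinates multiplies both cardinalities by the same number and adds the same number to both ranks.

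Suppose that $\Pr$ and $t\ge1$ represent this space exactly. For fixed $t$ the constraints on $\Pr$ are convex. By averaging over rank-preserving permutations, we may assume that each world of rank $j$ has probability $p_j$. We describe events by listing ranks. The event $\{0,1\}$ is not more plausible than a disjoint event $\{0,2\}$, while $\{1,2,2\}$ is more plausible than a disjoint event $\{2,2,2\}$. Hence
\[
p_0+p_1\le t(p_0+p_2)\qquad\text{and}\qquad p_1+2p_2>3tp_2 .
\]
Subtracting gives $2p_2-p_0>t(2p_2-p_0)$, so $2p_2<p_0$. But $\{2,2\}$ is more plausible than $\{0\}$, so $2p_2>tp_0\ge p_0$, a contradiction.

(b) Give $w_1,w_2,v,w_3$ weights $t^2,t,t,1$. Let $A$ and $B$ be disjoint and nonempty. If $A\cup B\to A$, then either $w_1\in A$ and $B\subseteq\{w_2,w_3\}$, or $w_2\in A$ and $B=\{w_3\}$. The odds of $A$ against $B$ are then at least $t^2/(t+1)$. If $A\cup B\not\to A$, then either $B$ has weight at least $t$, or $B=\{w_3\}$ and $A=\{v\}$. The odds are then at most $(t+1)^2/t$. Taking $t$ large shows that $S_3$ is almost probabilistic. It is not repeatable, by Lemma~\ref{lem:semi}(ii) in the appendix.
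\end{proof}

\section{Related Work}\label{sec:related}

Three lines of work are close to ours. The first concerns the logic of probability thresholds. Hawthorne and Makinson \cite{HM} studied the rules that thresholds satisfy, among them OR for exclusive antecedents and negation rationality. Paris and Simmonds \cite{PS} showed that no finite set of Horn rules is complete for threshold consequence, and gave an infinite set that is. Van Eijck and Li \cite{vEL} consider CASES(a) as a sure-thing principle for belief, and Halpern \cite{Halpern01} mentions an analogue of CASES for conditional plausibility. Exact representations on finite algebras are usually obtained from infinite schemes of cancellation conditions. These go back to Kraft, Pratt and Seidenberg \cite{KPS} and Scott \cite{Scott}; Moss and Pedersen \cite{MP} give a recent one for the threshold $1/2$. We assume no such scheme. There is no conflict with \cite{PS}, since repeatability is a condition on extensions of a space and not a set of Horn rules.

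The second line derives probability from an ordering of events. Savage \cite{Savage} starts from a total, qualitatively additive order on a finely divisible space. Kaplan and Fine \cite{KF} use independent, identically distributed trials in place of divisibility, and the idea that repetition can force a probabilistic representation is theirs. They represent the whole order. Theorem~\ref{thm:main} represents only the defaults, up to ties, but applies to arbitrary plausibility measures and yields arbitrary thresholds. Cox's derivation \cite{Cox} assumes functional laws for negation and conjunction, and can fail on finite spaces \cite{Halpern99}. Conditions like CASES also yield linear rules in the work of Young \cite{Young} and of Gilboa and Schmeidler \cite{GS}. There, voters or cases of the same type are interchangeable and can be counted, so a separating hyperplane argument applies. We have no such interchangeability.

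The third line concerns qualitative default reasoning. Independence requirements similar to IND appear in work on syntax splitting \cite{KBB}, where they are imposed on operators that complete a knowledge base. Disjunctive rationality was characterized by Freund \cite{Freund}, and in terms of intervals by Booth and Varzinczak \cite{BV}. Theorem~\ref{thm:qual} derives it from independence and shows that the intervals can be given equal lengths.

The proof of Theorem~\ref{thm:main} draws on ideas from elsewhere. Its first step rests on a theorem of Handelman \cite{Handelman}. Rounding a fractional packing at random goes back to R\"odl \cite{Rodl}, and finishing with a reserve follows the ``nibble with reserves'' of Delcourt and Postle \cite{DP}. Selecting each set with an exactly prescribed probability is a device from online contention resolution \cite{EFGT}. Gruslys, Leader and Tan \cite{GLT} showed, by other methods, that exact tilings can be obtained by passing to high-dimensional products. We give a direct proof of the covering lemma that we need, since the product structure makes the relevant events exactly independent.

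\section{Conclusions}\label{sec:concl}

Friedman and Halpern showed that, for propositional defaults, very different semantics lead to the same logic. We have shown that when defaults can be repeated independently, with reasoning by cases in the joint spaces, the semantics itself is determined up to ties: it is given by conditional probability and a threshold. A semantics that departs from this by more than ties must, for some number of individuals, give up either independence or one half of reasoning by cases.

Two questions remain open. The first is to characterize exactly the ways of breaking ties that are repeatable, outside the two settings of Section~\ref{sec:exact}. The second is quantitative. Our proof uses a very large number of individuals, and we do not know how many are needed to rule out a given space.

\appendix
\section{Detailed Proofs}

\subsection{Proofs for Section~\ref{sec:rep}}\label{app:rep}

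\restate{Proposition~\ref{pro:examples}}{Every threshold space is repeatable. Every margin space is qualitatively repeatable.}

\begin{proof}
Given $\Pr$ and $t$, let $\Pr_n$ be the product measure on $\F^n$. Put $\Pl_n(A)\le\Pl_n(B)$ if $\Pr_n(A\setminus B)=0$ or $t\Pr_n(A)<\Pr_n(B)$. Since $t\ge1$, this is a preorder extending inclusion, so it defines a plausibility measure. Its null events are those of probability $0$. For disjoint $A$ and $B$, we have $\Pl_n(A)>\Pl_n(B)$ if and only if $\Pr_n(A)>t\Pr_n(B)$. CASES follows by adding inequalities, and IND follows from $\Pr_n(E\cap U^{(i)})=\Pr_n(E)\Pr(U)$.

Given $\kappa$ and $h$, let $\kappa_n(x)=\sum_i\kappa(x_i)$. Put $\Pl_n(A)\le\Pl_n(B)$ if $\kappa_n(A\setminus B)=\infty$ or $\kappa_n(B)+h<\kappa_n(A)$. This again defines a plausibility measure. Its null events are those of rank $\infty$, so A3 holds. For disjoint $A$ and $B$, we have $\Pl_n(A)>\Pl_n(B)$ if and only if $\kappa_n(A)+h<\kappa_n(B)$. CASES follows by taking minima, and IND follows from $\kappa_n(E\cap U^{(i)})=\kappa_n(E)+\kappa(U)$. For A2, assume by symmetry that $\kappa_n(B)\le\kappa_n(C)$. Then $\kappa_n(A\cup C)+h<\kappa_n(B)$ forces $\kappa_n(A)+h<\kappa_n(B)=\kappa_n(B\cup C)$.
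\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}\label{app:main}

We first restate the hypotheses in combinatorial terms. Fix a repeatable space $S$, a finite subalgebra $\F'$, and an $N$-fold repetition satisfying CASES. Let $\Omega$ be the set of non-null atoms of $\F'$, and let $k=|\Omega|$. By CASES, deleting the null atoms from the antecedent of a default over $\F'$ does not affect whether it holds.

We identify $x\in\Omega^N$ with the event $x_1\times\dots\times x_N$, and a subset of $\Omega^N$ with the corresponding union. Every $x\in\Omega^N$ is non-null. To see this, start from $W^N$ and apply IND with $V=\emptyset$ to each coordinate in turn.

A \emph{pair} $(X,Y)$ consists of two disjoint subsets of $\Omega^N$, not both empty. It is \emph{accepted} if $\Pl_N(X)>\Pl_N(Y)$, that is, if $X\cup Y\to X$. Otherwise it is \emph{rejected}. We use the same terms for subsets of $\Omega$, with $\Pl$ in place of $\Pl_N$.

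A \emph{line} $\ell$ of \emph{direction} $s$ is a set of $k$ points of $\Omega^N$ that agree outside coordinate $s$. For $w\in\Omega$, let $\ell(w)$ be the point of $\ell$ whose coordinate $s$ is $w$, and let $\ell(A)=\{\ell(w):w\in A\}$. We use the following facts.
\begin{itemize}
\item[F1.] Every pair $(X,\emptyset)$ is accepted, and every pair $(\emptyset,Y)$ is rejected.
\item[F2.] Let $(X_j,Y_j)$ be pairs such that the sets $X_j\cup Y_j$ are disjoint. If all are accepted, so is $(\bigcup_jX_j,\bigcup_jY_j)$. If all are rejected, so is $(\bigcup_jX_j,\bigcup_jY_j)$.
\item[F3.] Shrinking the second component preserves acceptance. Shrinking the first component preserves rejection.
\item[F4.] For each line $\ell$, the pair $(\ell(A),\ell(B))$ is accepted if and only if $(A,B)$ is.
\end{itemize}
F1 holds because points are non-null. F2, F3 and F4 follow from CASES, A1 and IND, respectively.

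Let $\Acc$ and $\Rej$ be the sets of accepted and rejected pairs $p=(A_p,B_p)$ on $\Omega$ in which both components are nonempty. Take a variable $\xi_w$ for each $w\in\Omega$, and write $\xi_A=\sum_{w\in A}\xi_w$. For polynomials, $f\succeq g$ means that $f-g$ has nonnegative coefficients. An \emph{initial form} of a polynomial is the sum of those terms whose exponent vectors maximize a given linear function. The linear function may be zero.

We use the following theorem of Handelman \cite[V.6]{Handelman}; see also \cite{DAT,BSTW}.

\begin{theorem}[Handelman]\label{thm:handelman}
If every initial form of a real polynomial $Q$ is positive on the open positive orthant, then there is a nonzero polynomial $H\succeq0$ such that $HQ\succeq0$.
\end{theorem}

Our first lemma gives a certificate that no probability measure fits the defaults.

\begin{lemma}\label{lem:cert}
Let $\eps>0$. Suppose that for every $\xi\in(0,\infty)^\Omega$ there are $p\in\Acc$ and $q\in\Rej$ such that
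\[
\xi_{A_q}/\xi_{B_q}>(1+\eps)\,\xi_{A_p}/\xi_{B_p}.
\]
Then there are $\delta>0$ and homogeneous polynomials $g_p\succeq0$, for $p\in\Acc\cup\Rej$, of a common degree $d$ and not all zero, such that
\[
a=\sum_{p\in\Acc}g_p\xi_{A_p},\quad b=\sum_{p\in\Acc}g_p\xi_{B_p},\quad
a'=\sum_{q\in\Rej}g_q\xi_{A_q},\quad b'=\sum_{q\in\Rej}g_q\xi_{B_q}
\]
satisfy $a'\succeq(1+\delta)a$ and $b\succeq(1+\delta)b'$.
\end{lemma}

\begin{proof}
For $i=(p,q)\in I=\Acc\times\Rej$, put $u_i=\xi_{A_p}\xi_{B_q}$, $v_i=\xi_{A_q}\xi_{B_p}$ and $r_i=v_i/u_i$. At every positive $\xi$, some $r_i$ exceeds $1+\eps$. Hence, for a sufficiently large $n$ that does not depend on $\xi$,
\[
\sum_{i}r_i^{\,n}\,(r_i-1-\eps/2)\ \ge\ (\eps/2)(1+\eps)^n-|I|\,(1+\eps/2)^{n+1}\ >\ 0 .
\]
Let $f_i=v_i^{\,n}\prod_{j\ne i}u_j^{\,n+1}$, $F=\sum_if_iv_i$ and $G=\sum_if_iu_i$. Multiplying the inequality by $\prod_ju_j^{\,n+1}$ shows that $F\ge(1+\eps/2)G$ on the positive orthant. Thus the homogeneous polynomial $Q=F-(1+\eps/4)G$ satisfies $\gamma F\le Q\le F$ there, for some constant $\gamma>0$.

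We check the hypothesis of Theorem~\ref{thm:handelman}. Given $\omega\in\mathbb{R}^\Omega$, substitute $\lambda^{\omega_w}\xi_w$ for $\xi_w$, and write the results as $\sum_e\lambda^eF_e(\xi)$ and $\sum_e\lambda^eQ_e(\xi)$. Let $e_0$ be the largest exponent with $F_{e_0}\neq0$. Since $F\succeq0$, the polynomial $F_{e_0}$ is positive on the orthant. Letting $\lambda\to\infty$ in $\gamma F\le Q\le F$ shows that $Q_e$ vanishes on the orthant, and hence is zero, for $e>e_0$. It also shows that $Q_{e_0}\ge\gamma F_{e_0}>0$ on the orthant. So the initial form $Q_{e_0}$ is positive.

We obtain a nonzero $H\succeq0$ with $HF\succeq(1+\eps/4)HG$. Since $Q$ is homogeneous, we may replace $H$ by one of its nonzero homogeneous components. Define $\delta$ by $(1+\delta)^2=1+\eps/4$. For $p\in\Acc$ and $q\in\Rej$, put
\[
g_p=(1+\delta)H\sum_{q'\in\Rej}f_{(p,q')}\,\xi_{B_{q'}},\qquad
g_q=H\sum_{p'\in\Acc}f_{(p',q)}\,\xi_{B_{p'}} .
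\]
Then $a=(1+\delta)HG$, $a'=HF$ and $b=(1+\delta)b'$, as required.
\end{proof}

The second lemma turns a fractional cover by parts of lines into a disjoint cover. It does not involve plausibility. The set $Y$ is to be covered, $X_0$ is the main supply of points used to cover it, and $X_1$ is a reserve.

\begin{lemma}\label{lem:cover}
Let $k\ge2$, $C>0$ and $0<c\le1$. The following holds for all sufficiently large $N$. Let $X_0,X_1,Y$ be disjoint subsets of $\Omega^N$, where $|\Omega|=k$. Let each line $\ell$ have a weight $z(\ell)\in[0,C/N]$, with $z(\ell)=0$ if $\ell$ meets $X_1$. Suppose that each $y\in Y$ has a direction $s(y)$ and a set $R(y)$ of lines, and that:
\begin{itemize}
\item[\rm(i)] the lines through each $x\in X_0$ have total weight at most $1$;
\item[\rm(ii)] the lines through each $y\in Y$ with direction at most $s(y)$ have total weight at least $1$;
\item[\rm(iii)] $|R(y)|\ge cN$, and each line in $R(y)$ has direction greater than $s(y)$, meets $X_1$, and meets $X_0\cup Y$ exactly in $y$.
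\end{itemize}
Then $Y$ can be covered by pairwise disjoint sets, each of one of the following forms:
\begin{itemize}
\item $(\ell\cap X_0)\cup Y'$, where $z(\ell)>0$ and $Y'\subseteq\ell\cap Y$;
\item $(\ell\cap X_1)\cup\{y\}$, where $y\in Y$ and $\ell\in R(y)$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $\zeta>0$ so small that $k\zeta\le1/2$ and $(k\zeta)^{c/3}<1/k$. Put $\theta=c\zeta/12$ and $M=\lfloor cN/2\rfloor$. Take $N$ so large that $C/N\le\theta^k$ and $M\ge cN/3$.

\emph{The tiles.} A line through $y\in Y$ of direction $s$ is \emph{early for $y$} if $s\le s(y)$ and the lines through $y$ of direction at most $s$ have total weight at most $1$. By (ii), the lines that are early for $y$ have total weight between $1-C/N$ and $1$. If $z(\ell)>0$, the \emph{main tile} of $\ell$ is
\[
T(\ell)=(\ell\cap X_0)\cup\{y\in\ell\cap Y:\ell\text{ is early for }y\}.
\]
For $x\in X_0\cup Y$, define
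\[
\phi_s(x)=1-(1-\theta)\sum\{z(\ell):x\in T(\ell),\ \ell\text{ has direction less than }s\}.
\]
By (i) and the definition of early lines, $\phi_s(x)\ge\theta$.

For each $y\in Y$, keep $2M$ lines of $R(y)$, and number them $\ell_1^y,\dots,\ell_{2M}^y$ in order of direction. The \emph{reserve tile} of $\ell_j^y$ is $(\ell_j^y\cap X_1)\cup\{y\}$. By (iii), no line has more than one tile.

\emph{The process.} Give each line a random number, uniform in $[0,1]$. Give each $y\in Y$ a random index $J(y)$, uniform in $\{1,\dots,M\}$. All these variables are independent. We select tiles in steps $s=1,\dots,N$, and call a point \emph{free} until a tile containing it is selected. Step $s$ treats the lines of direction $s$, which are pairwise disjoint.
\begin{itemize}
\item If all points of a main tile $T(\ell)$ are free, we use the random number of $\ell$ to select it with probability $(1-\theta)z(\ell)/\prod_{x\in T(\ell)}\phi_s(x)$. This quantity is at most $C/(N\theta^k)\le1$.
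\item If all points of the reserve tile of $\ell_j^y$ are free and $j\ge J(y)$, we select it.
\end{itemize}
The selected tiles are disjoint. We show that they cover $Y$ with positive probability.

\emph{Independence.} Let $K_s(x)$ be the set of points that agree with $x$ in all coordinates $j\ge s$. The set $K_{s+1}(x)$ is the disjoint union of the sets $K_s(x')$, where $x'$ ranges over the line through $x$ of direction $s$. By induction on $s$, whether $x$ is free before step $s$ depends only on the variables of the points and lines contained in $K_s(x)$. This has two consequences.

First, for a line of direction $s$, the events that its various points are free before step $s$ are independent.

Second, call $\ell_j^y$ \emph{blocked} if some point of $\ell_j^y\cap X_1$ is not free when this line is treated. If the line has direction $s$, this event depends only on the variables in $K_{s+1}(y)\setminus K_s(y)$. For fixed $y$, these sets are disjoint from each other and from $K_{s(y)+1}(y)$. Also, $J(y)$ is not consulted during the first $s(y)$ steps. Hence the index $J(y)$, the event that $y$ is free after step $s(y)$, and the $2M$ events that $\ell_j^y$ is blocked are mutually independent.

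\emph{Main tiles.} We claim that $T(\ell)$ is selected with probability exactly $(1-\theta)z(\ell)$. We use induction on the direction $s$ of $\ell$. A point $x\in T(\ell)$ lies in no reserve tile of direction less than $s$, and the selections of main tiles containing $x$ are mutually exclusive. So $x$ is free before step $s$ with probability $\phi_s(x)$. By independence, all of $T(\ell)$ is free with probability $\prod_{x\in T(\ell)}\phi_s(x)$, and the claim follows. Consequently, $y\in Y$ is free after step $s(y)$ with probability at most
\[
1-(1-\theta)(1-C/N)\le2\theta .
\]

\emph{Reserve tiles.} We claim that each $x\in X_1$ is used in the first $s$ steps with probability at most $\zeta$. This is clear for $s=0$. Suppose that it holds for $s-1$. Then each reserve line of direction at most $s$ is blocked with probability at most $k\zeta\le1/2$. If the tile of such a line $\ell_j^y$ is selected, then $y$ was free after step $s(y)$, and for some $i\ge0$ we have $J(y)=j-i$, with the $i$ lines $\ell_{j-i}^y,\dots,\ell_{j-1}^y$ all blocked. By independence, this has probability at most
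\[
\sum_{i\ge0}2\theta\cdot\frac1M\cdot2^{-i}=\frac{4\theta}{M}.
\]
A point of $X_1$ lies on $N$ lines and in no main tile. It is therefore used with probability at most $4\theta N/M\le12\theta/c=\zeta$. This proves the claim.

Finally, if $y$ is never covered, then $\ell_{M+1}^y,\dots,\ell_{2M}^y$ are all blocked. This has probability at most $(k\zeta)^M\le(k\zeta)^{cN/3}<k^{-N}$. Since $|Y|\le k^N$, with positive probability every point of $Y$ is covered.
\end{proof}

The third lemma shows that a repeatable space has no certificate.

\begin{lemma}\label{lem:contra}
If $S$ is repeatable, then there are no $\delta$ and $(g_p)$ as in the conclusion of Lemma~\ref{lem:cert}.
\end{lemma}

\begin{proof}
Suppose that there are. Then $k\ge2$. Put $\alpha=(a+a')/2$, $\beta=(b+b')/2$ and $\eta=\delta/(2+\delta)$. We have
\begin{align}
a&\preceq(1-\eta)\alpha, & b&\succeq(1+\eta)\beta,\label{eq:acc}\\
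b'&\preceq(1-\eta)\beta, & a'&\succeq(1+\eta)\alpha.\label{eq:rej}
\end{align}
For $\sigma\in\mathbb{Z}^\Omega$, let $f[\sigma]$ denote the coefficient of $\xi^\sigma$ in $f$. It is $0$ if $\sigma$ has a negative entry. After scaling all the $g_p$ by a common factor, we may assume that $\alpha[\sigma]+\beta[\sigma]\le1/2$ for all $\sigma$.

Let $m$ be large, put $N=km+d+1$, and take an $N$-fold repetition satisfying CASES. Constants below do not depend on $m$. A point of $\Omega^N$ has \emph{type} $\sigma$ if each $w\in\Omega$ occurs in it $m+\sigma_w$ times. A line has type $\tau$ if each $w$ occurs $m+\tau_w$ times among its $N-1$ fixed coordinates. Let $e_w$ be the unit vector at $w$. If $\ell$ has type $\tau$, then $\ell(w)$ has type $\tau+e_w$. A point $x$ of type $\sigma$ equals $\ell(w)$ for exactly $m+\sigma_w$ lines $\ell$, all of type $\sigma-e_w$.

\emph{A regular coloring.} Color the points independently. A point of type $\sigma$ is \emph{positive} with probability $\alpha[\sigma]$, \emph{negative} with probability $\beta[\sigma]$, and \emph{blank} otherwise. A point that is not blank is marked \emph{spare} with probability $\eta/2$. There are thus five colors. The type of a point that is not blank has entries between $0$ and $d+1$.

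Fix a point $x$, an element $w\in\Omega$, a coloring $\chi$ of $\Omega$, and an interval of directions. Count the lines $\ell$ with direction in the interval such that $\ell(w)=x$ and each $\ell(w')$ has color $\chi(w')$. Call $x$ \emph{regular} if every such count is within $N^{2/3}$ of its conditional expectation given the color of $x$.

Two lines through $x$ meet only in $x$. By Hoeffding's inequality, $x$ is irregular with probability at most $2k5^kN^2\exp(-2N^{1/3})$. This event depends only on points within Hamming distance $1$ of $x$, so it is mutually independent of the corresponding events for all but at most $(kN)^2$ points. The Lov\'asz local lemma \cite{AS} states that events of probability at most $P$, each mutually independent of all but $D$ others, can all be avoided with positive probability if $eP(D+1)\le1$. For large $m$, there is therefore a coloring in which every point is regular. Fix one.

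Let $X$ be the set of positive points and $Y$ the set of negative points. To see that $X\ne\emptyset$, choose $p$ and $\tau$ with $g_p[\tau]>0$, elements $w\in A_p$ and $w'\in B_p$, and a point $x$ of type $\tau+e_{w'}$. At least $m$ lines have $\ell(w')=x$. On each of them, $\ell(w)$ is positive with probability $\alpha[\tau+e_w]>0$. By regularity, some of these points are positive. Thus $(X,Y)$ is a pair. We show that it is both accepted and rejected.

\emph{The pair is accepted.} Let $X_1$ be the set of spare points in $X$, and let $X_0=X\setminus X_1$. A line $\ell$ \emph{shows} $p\in\Acc$ if
\[
\ell\cap X_0=\ell(A_p),\qquad\ell\cap Y=\ell(B_p),\qquad\ell\cap X_1=\emptyset .
\]
Let $\pi(\tau,p)$ be the probability, under the random coloring, that a line of type $\tau$ shows $p$. It does not depend on $m$. If $g_p[\tau]>0$, then $\alpha[\tau+e_w]>0$ for $w\in A_p$ and $\beta[\tau+e_w]>0$ for $w\in B_p$, so $\pi(\tau,p)>0$. If $\ell$ has type $\tau$ and shows some $p$ with $g_p[\tau]>0$, put
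\[
z(\ell)=\frac{g_p[\tau]}{m\,\pi(\tau,p)}.
\]
Otherwise put $z(\ell)=0$. Then $z(\ell)\le C/N$ for a constant $C$. By regularity, the total weight of the lines through a point, over any interval of directions, is within $O(N^{-1/3})$ of its conditional expectation given the color of that point. We now verify the three hypotheses of Lemma~\ref{lem:cover}.

Let $x\in X_0$ have type $\sigma$. Given the color of $x$, a line with $\ell(w)=x$ shows $p$ with probability $\pi(\sigma-e_w,p)/((1-\eta/2)\alpha[\sigma])$ if $w\in A_p$, and with probability $0$ otherwise. The conditional expectation of the total weight through $x$ is therefore
\[
\sum_{w}\frac{m+\sigma_w}{m}\sum_{p\in\Acc:\,w\in A_p}\frac{g_p[\sigma-e_w]}{(1-\eta/2)\alpha[\sigma]}
\ \le\ \Bigl(1+\frac{d+1}{m}\Bigr)\frac{a[\sigma]}{(1-\eta/2)\alpha[\sigma]} .
\]
By \eqref{eq:acc}, the last fraction is at most $(1-\eta)/(1-\eta/2)<1$. So (i) holds for large $m$.

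Let $y\in Y$ have type $\sigma$. The same calculation shows that the conditional expectation of the total weight through $y$ is at least $b[\sigma]/\beta[\sigma]\ge1+\eta$. Let $s(y)$ be the least $s$ such that the directions up to $s$ contribute at least $1+\eta/2$ to this expectation. Then (ii) holds for large $m$.

The directions after $s(y)$ contribute at least $\eta/2-C/N\ge\eta/3$, and each contributes at most $C/N$. Hence at least $\eta N/(3C)$ of them contribute a positive amount. Let $\ell$ be the line through $y$ in such a direction, with $\ell(w)=y$. There is $p\in\Acc$ with $w\in B_p$ and $g_p[\sigma-e_w]>0$. With conditional probability at least a positive constant,
\begin{equation}\label{eq:reserve}
\ell\cap X_1=\ell(A_p)\quad\text{and}\quad\ell\cap(X_0\cup Y)=\{y\}.
\end{equation}
Let $R(y)$ consist of the lines of direction greater than $s(y)$ that satisfy \eqref{eq:reserve} for some $p\in\Acc$ with $y\in\ell(B_p)$. By regularity, $|R(y)|\ge cN$ for a constant $c>0$. This gives (iii).

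By Lemma~\ref{lem:cover}, $Y$ is covered by disjoint sets $T\subseteq X\cup Y$. For each of them there are a line $\ell$ and a pair $p\in\Acc$ with $T\cap X=\ell(A_p)$ and $T\cap Y\subseteq\ell(B_p)$. By F4 and F3, each pair $(T\cap X,T\cap Y)$ is accepted. Each remaining point $x\in X$ gives an accepted pair $(\{x\},\emptyset)$, by F1. By F2, $(X,Y)$ is accepted.

\emph{The pair is rejected.} Keep the same coloring and repeat the argument, exchanging positive with negative, $\Acc$ with $\Rej$, and $A_p$ with $B_p$. Inequalities \eqref{eq:rej} take the place of \eqref{eq:acc}, and the spare negative points form the reserve. We obtain disjoint sets $T\subseteq X\cup Y$ covering $X$. For each of them there are a line $\ell$ and a pair $q\in\Rej$ with $T\cap Y=\ell(B_q)$ and $T\cap X\subseteq\ell(A_q)$. By F4 and F3, each pair $(T\cap X,T\cap Y)$ is rejected. Each remaining point $y\in Y$ gives a rejected pair $(\emptyset,\{y\})$. By F2, $(X,Y)$ is rejected, a contradiction.
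\end{proof}

\restate{Theorem~\ref{thm:main}}{Every repeatable plausibility space is almost probabilistic.}

\begin{proof}
Fix $\F'$ and $\eps$. By Lemmas~\ref{lem:cert} and~\ref{lem:contra}, there is $\xi\in(0,\infty)^\Omega$ such that
\[
\xi_{A_q}/\xi_{B_q}\le(1+\eps)\,\xi_{A_p}/\xi_{B_p}\qquad\text{for all }p\in\Acc,\ q\in\Rej .
\]
Let $\Pr$ be proportional to $\xi$ on $\Omega$ and zero on the null atoms. It has the required null events. The inequalities of Definition~\ref{def:almost} are trivial for null antecedents and for pairs with an empty component, so it suffices to consider $\Acc$ and $\Rej$.

If $\Acc$ is empty, any sufficiently large $t$ will do. Otherwise, let $o$ be the least value of $\xi_{A_p}/\xi_{B_p}$ over $p\in\Acc$. The reverse of an accepted pair is rejected, so $1/o\le(1+\eps)o$. Hence $t=\max(1,o)$ satisfies $o\le t\le(1+\eps)o$. Accepted pairs have odds at least $o\ge(1-\eps)t$, and rejected pairs have odds at most $(1+\eps)o\le(1+\eps)t$.
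\end{proof}

\subsection{Proofs for Section~\ref{sec:exact}}\label{app:exact}

\restate{Theorem~\ref{thm:cont}}{A plausibility space is continuous and repeatable if and only if it is a threshold space for some fine probability measure.}

\begin{proof}
A threshold space is repeatable by Proposition~\ref{pro:examples}. If its measure is fine, it is continuous, since the inequality $\Pr(A)>t\Pr(B)$ survives the transfer of any sufficiently improbable event.

Conversely, let $S$ be continuous and repeatable. Theorem~\ref{thm:main} gives a net $(\Pr_\lambda,t_\lambda)$ indexed by $\lambda=(\F',\eps)$, with $\F'$ increasing and $\eps$ decreasing. Let $A$ be non-null. Continuity, applied to $\Pl(A)>\Pl(\emptyset)$, gives a partition into some number $r$ of cells $C$ with $\Pl(A\setminus C)>\Pl(C)$. Eventually $\Pr_\lambda(A)\ge t_\lambda\Pr_\lambda(C)/2$ for every cell. Summing over the cells gives
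\[
r\,{\Pr}_\lambda(A)\ge t_\lambda/2\ge1/2 .
\]
So $\Pr_\lambda(A)$ is eventually bounded away from $0$. Taking $A=W$ shows that $t_\lambda$ is eventually bounded.

By compactness, some subnet converges, pointwise on $\F$, to a probability measure $\Pr$ and a real number $t\ge1$. The events of probability $0$ are exactly the null events. For disjoint $A$ and $B$, we have $\Pr(A)\ge t\Pr(B)$ if $\Pl(A)>\Pl(B)$, and $\Pr(A)\le t\Pr(B)$ otherwise.

If $\Pl(A)>\Pl(B)$, take the partition given by continuity and a cell $C$ with $\Pr(A\cap C)>0$. Then
\[
\Pr(A)>\Pr(A\setminus C)\ge t\Pr(B\cup C)\ge t\Pr(B).
\]
Hence $S$ is a threshold space for $\Pr$ and $t$.

It remains to show that $\Pr$ is fine. For non-null $A$, every cell of the partition for $\Pl(A)>\Pl(\emptyset)$ satisfies $\Pr(C)<\Pr(A\setminus C)\le\Pr(A)$. Some cell has $\Pr(A\cap C)>0$, and then $A\cap C$ is a non-null event of probability less than $\Pr(A)/2$. Iterating gives non-null events of arbitrarily small probability, and hence arbitrarily fine partitions.
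\end{proof}

For Theorem~\ref{thm:qual}, we use the notation of Appendix~\ref{app:main} with $\F'=\F$. From here on, $a,b,c,d$ denote elements of $\Omega$. We write $a\succ b$ if $\Pl(a)>\Pl(b)$. This is a strict partial order.

\begin{lemma}\label{lem:semi}
If a finite space is repeatable, then $\succ$ is a semiorder. That is:
\begin{itemize}
\item[\rm(i)] if $a\succ b$ and $c\succ d$, then $a\succ d$ or $c\succ b$;
\item[\rm(ii)] if $a\succ b\succ c$, then for every $d$, either $a\succ d$ or $d\succ c$.
\end{itemize}
\end{lemma}

\begin{proof}
If the four elements are not distinct, both parts follow from transitivity. So assume that they are distinct. If (i) failed, then F2 would make $(\{a,c\},\{b,d\})$ both accepted and rejected.

For (ii), write points of $\Omega^2$ as words, and let $X=\{ac,bd,ca,db\}$ and $Y=\{bc,cd,cb,dc\}$. By F4, the pairs of singletons
\[
(ac,bc),\quad(bd,cd),\quad(ca,cb),\quad(db,dc)
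\]
are accepted. If (ii) failed, the pairs
\[
(ac,dc),\quad(bd,bc),\quad(ca,cd),\quad(db,cb)
\]
would be rejected. Each list partitions $(X,Y)$, contradicting F2.
\end{proof}

\begin{lemma}\label{lem:single}
Suppose that a finite space is qualitatively repeatable. If $(A,\{b\})$ is accepted, then $a\succ b$ for some $a\in A$.
\end{lemma}

\begin{proof}
Let $r=|A|$, and take a qualitative $r$-fold repetition satisfying CASES. Let $X=A^r$. Let $Y$ consist of the words in $(A\cup\{b\})^r$ that contain exactly one $b$.

If $y\in Y$ has $b$ in coordinate $s$, apply F4 to the line through $y$ of direction $s$. Together with A1, this gives $\Pl_r(X)>\Pl_r(\{y\})$. Repeated use of A1 and A2 now shows that $(X,Y)$ is accepted.

Identify both $A$ and the set of coordinates with the integers modulo $r$. Map $x\in X$ to the word $x^*$ obtained by putting $b$ in coordinate $\sum_jx_j$. This is a bijection from $X$ to $Y$, since the position of $b$ and the other letters determine the letter that was replaced. If no $a\in A$ satisfied $a\succ b$, every pair $(\{x\},\{x^*\})$ would be rejected, by F4. Then $(X,Y)$ would be rejected, by F2.
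\end{proof}

\restate{Theorem~\ref{thm:qual}}{A finite plausibility space is qualitatively repeatable if and only if it is a margin space.}

\begin{proof}
One direction is Proposition~\ref{pro:examples}. For the other, we use the theorem of Scott and Suppes \cite{SS}: for every semiorder on a finite set, there is a real function $u$ such that $a\succ b$ if and only if $u(a)>u(b)+1$. By Lemma~\ref{lem:semi}, it applies to $\succ$.

These conditions on $u$ form a finite system of linear inequalities with integer coefficients, so we may take $u$ to be rational. After clearing denominators, negating and translating, we obtain an integer $h\ge0$ and a function $\kappa:\Omega\to\mathbb{N}$ with minimum $0$, such that $a\succ b$ if and only if $\kappa(a)+h<\kappa(b)$. Give each world the rank of its atom, with rank $\infty$ for null atoms.

Let $A,B\subseteq\Omega$ be disjoint and nonempty. By A1 and A2 in a qualitative $1$-fold repetition, $(A,B)$ is accepted if and only if $(A,\{b\})$ is accepted for every $b\in B$. By Lemma~\ref{lem:single} and A1, this holds if and only if for every $b\in B$ there is $a\in A$ with $a\succ b$. That condition is equivalent to $\kappa(A)+h<\kappa(B)$. Pairs with an empty component are covered by F1, and null atoms do not affect defaults. Hence $S$ is a margin space.
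\end{proof}

\end{document}
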